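# The rate–variance frontier of noisy multi-step momentum algorithms for strongly convex quadratic problems, up to the optimal rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider constant-parameter first-order algorithms that use $N\ge2$ previous iterates, applied to strongly convex quadratics with white noise added to each update. For every fixed $N$, we find the least worst-case steady-state variance compatible with a prescribed convergence rate, with its sharp constant as the condition number $\kappa$ tends to infinity, uniformly over all feasible rates. In this limit, a third step gives no benefit at the optimal rate, but divides the variance by four as soon as the settling time $T_s$ exceeds its minimum $T_s^\star$ by much more than $\kappa^{-1/2}$. A fourth step divides it by four at the optimal rate itself. We also determine the frontier within absolute constant factors for all $N$, $\kappa$, and feasible rates. Its order at the optimal rate is $\sqrt\kappa\,\cosh^N(N^{-1}\log\kappa)$, and its order with unlimited memory is $T_s/(1+T_s-T_s^\star)$.**

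***Index Terms*— Heavy-ball method, multi-step algorithms, noise amplification, Pareto frontier, reflection coefficients.**

## I. Introduction

Momentum shortens the settling time $T_s$ of gradient descent from order $\kappa$ to order $\sqrt\kappa$ [1], [2], but makes the iterates more sensitive to noise [3], [4]. For two-step algorithms with iterate noise on quadratics, Mohammadi, Razaviyayn, and Jovanović [5] showed that $T_s$ times the best worst-case variance per coordinate lies between $\kappa^2/64$ and $\kappa(\kappa+1)/2$ when $T_s\le(\kappa+1)/2$. Related tradeoffs are known for gradient noise [6], output averaging [7], and finite horizons [8]. Without noise, longer memory cannot improve on the heavy-ball rate [9]–[11].

Samuelson, Mohammadi, and Jovanović [12] asked whether a third step helps when noise is present. They bounded the variance of each mode between quantities of order $1$ and $T_s^5$, and found that the heavy-ball method has the least worst-case variance among rate-optimal three-step algorithms. They suggested that further history does not help, and left the Pareto curve of three-step algorithms open.

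We determine this curve, and its analogue for every fixed number of steps, with the sharp constant as $\kappa\to\infty$. The finding of [12] turns out to be specific both to three steps and to a window of settling times of width $O(\kappa^{-1/2})$, and we give the exact limiting profile across this window. A second theorem lets the memory depend arbitrarily on $\kappa$ and gives the frontier within absolute constants. Near the optimal rate, it exhibits two effects: a variance floor that no amount of memory removes, and a resonance at the largest eigenvalue that competes for memory with the one at the smallest.

The conformal map in Lemma 1 comes from Tannenbaum's gain-margin problem, as applied to optimization in [10], [11]. We also use the stability triangle of [5] and the classical Szegő recursion [13].

Section II formulates the problem, Section III states the results, and Section IV proves them.

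## II. Motivation and background

Let $f(x)=\frac12x^TQx-q^Tx$, where $mI\preceq Q\preceq LI$ and $\kappa:=L/m>1$. The $N$-step algorithm is

$$x^{t+N}=\sum_{k=0}^{N-1}\beta_kx^{t+k}-\alpha\nabla f\Big(\sum_{k=0}^{N-1}\gamma_kx^{t+k}\Big)+w^t .\tag{1}$$

The parameters are real constants with $\sum\beta_k=\sum\gamma_k=1$, and $w^t$ is zero-mean white noise with identity covariance. The case $N=3$ is the model of [12].

### A. Modal decomposition

Along an eigenvector of $Q$ with eigenvalue $\lambda$, the error is the delayed noise filtered by $1/F_\lambda$. Here $z$ denotes the delay and

$$F_\lambda(z)=1+\sum_{k=0}^{N-1}(\alpha\gamma_k\lambda-\beta_k)z^{N-k}.$$

This polynomial is affine in $\lambda$, and $F_\lambda(1)=\alpha\lambda$. Conversely, take real polynomials $F_m,F_L$ of degree at most $N$, with constant term $1$ and $F_L(1)=\kappa F_m(1)>0$. Affine interpolation between them defines an algorithm (1).

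### B. Convergence rate and noise amplification

A real polynomial with constant term $1$ is *$\rho$-stable* if it has no zeros in $|z|<1/\rho$. The algorithm *has rate* $\rho<1$ if $F_\lambda$ is $\rho$-stable for every $\lambda\in[m,L]$, that is, if the spectral radius is at most $\rho$. We set $T_s:=1/(1-\rho)$. The feasible rates are

$$\rho\ge\rho^\star:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{equivalently}\qquad T_s\ge T_s^\star:=\frac{\sqrt\kappa+1}2 .$$

Let $\langle\cdot\rangle$ denote the mean over the unit circle $z=e^{i\omega}$, and let $\operatorname{gm}(g):=\exp\langle\log|g|\rangle$. The steady-state variance of mode $\lambda$ is

$$\hat J(\lambda)=V(F_\lambda),\qquad V(F):=\langle|F|^{-2}\rangle .$$

The worst-case variance per coordinate is $J:=\max_{\lambda\in[m,L]}\hat J(\lambda)$. The *frontier* $J_N^\star(\kappa,\rho)$ is the infimum of $J$ over all $N$-step algorithms with rate $\rho$.

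We use the quantities

$$u:=\frac{1-\rho}{1+\rho}=\frac1{2T_s-1},\qquad \delta:=1-\kappa u^2,\qquad \Delta:=\frac{\delta}{u^2}=(2T_s-1)^2-\kappa .$$

Both $\delta$ and $\Delta$ are nonnegative, and they vanish only at the optimal rate. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## III. Main results

The first theorem gives the frontier for fixed memory.

**Theorem 1.** *Let $N\ge2$, $M:=\lfloor(N-1)/2\rfloor$, and*

$$\Lambda:=4^{-N}\max\Big\{\kappa,\ \frac{\kappa^2u}{1+\kappa u^2}\Big\}.$$

*Then $J_N^\star\ge\Lambda$ for all $\kappa>1$ and $\rho\in[\rho^\star,1)$. For fixed $N$, as $\kappa\to\infty$,*

$$J_N^\star=(1+o(1))\,\Lambda\,\Big(1+(1+\Delta)^{-1/(2M)}\Big)^{2M}\tag{2}$$

*uniformly in $\rho\in[\rho^\star,1)$. For $N=2$, the last factor is read as $1$.*

For $N=2$, this closes the constant-factor gap in [5] asymptotically. For $N=3$, it gives the limiting form of the Pareto curve sought in [12]. Taking ratios in (2) yields the following.

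**Corollary 1.** *As $\kappa\to\infty$, uniformly over feasible rates,*

$$\frac{J_3^\star}{J_2^\star}=\frac14\Big(1+\frac1{\sqrt{1+\Delta}}\Big)^2+o(1).$$

*At $\rho=\rho^\star$ and for fixed $N$, we have $J_N^\star/J_2^\star\to4^{1-\lfloor N/2\rfloor}$.*

For example, $T_s=T_s^\star+2/\sqrt\kappa$ gives $\Delta\to8$, and the third step then multiplies the variance by $4/9+o(1)$. For bounded $\Delta$, the proof shows that the three-step frontier is attained asymptotically by the family [12, Eq. (19)], tuned to $[m,m/u^2]$ instead of $[m,L]$, with

$$d_0=\rho^2\,\frac{\sqrt{1+\Delta}-1}{\sqrt{1+\Delta}+1}.$$

To allow arbitrary memory, define

$$\varepsilon:=u+\delta,\qquad A:=\varepsilon\max\{\kappa,\kappa^2u\},\qquad B:=\frac1{u^2+\delta},$$

$$G_n(A,B):=\Big(\frac12\cosh\frac{\log A}n+\frac12\cosh\frac{\log B}n\Big)^n .$$

The identity $\kappa u^2+\delta=1$ gives $1\le B\le\kappa\le A\le2\kappa^{3/2}$.

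**Theorem 2.** *For all $N\ge2$, $\kappa>1$, and $\rho\in[\rho^\star,1)$,*

$$J_N^\star\asymp G_N(A,B)/\varepsilon .$$

Here $1/\varepsilon$ is the variance floor. The numbers $A$ and $B$ measure the heights, relative to this floor, of the resonances at $\lambda=m$ and $\lambda=L$.

**Corollary 2.** *For all $N\ge2$, $\kappa>1$, and feasible $\rho$,*

$$J_N^\star(\kappa,\rho^\star)\asymp\sqrt\kappa\,\cosh^N\!\Big(\frac{\log\kappa}N\Big),\qquad \inf_{N}J_N^\star(\kappa,\rho)\asymp\frac{T_s}{1+T_s-T_s^\star}.$$

Indeed, $A=B=\kappa$ at $\rho^\star$. For the second claim, $\inf_NG_N=1$ and $\delta\asymp1-u\sqrt\kappa=2u(T_s-T_s^\star)$.

## IV. Proofs

### A. Structure of algorithms with rate $\rho$

**Lemma 1.** *If (1) has rate $\rho$, there are functions $h,\varphi,R$, analytic in $|z|<1/\rho$ and real on the real axis, with the following properties:*

- *$h^2=F_L/F_m$, $\operatorname{Re}h>0$, $h(0)=1$, and $h(1)=\sqrt\kappa$;*
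- *$|\varphi(z)|\le\rho|z|$ and $\varphi(1)=\rho^\star$;*
- *$R$ has no zeros, $R(0)=1$, and for every real $\theta$,*

$$F_\lambda=R\,(1-e^{i\theta}\varphi)(1-e^{-i\theta}\varphi),\qquad\lambda=m+(L-m)\sin^2(\theta/2).\tag{3}$$

*Proof:* No convex combination of $F_m$ and $F_L$ vanishes in the disc, so $F_L/F_m$ omits $(-\infty,0]$. Let $h$ be its principal square root, and put $\varphi=(h-1)/(h+1)$ and $R=F_m/(1-\varphi)^2$. The Schwarz lemma bounds $\varphi$. Both sides of (3) are affine in $\cos\theta$ and agree at $\theta=0,\pi$. ∎

The next lemma collects two consequences of the Szegő recursion. The first is a form of the Christoffel–Darboux inequality.

**Lemma 2.** *Let $F=\prod_{j=1}^n(1-r_jz)$ be real, with all $|r_j|<1$ and $r_j=0$ allowed. Then*

$$V(F)\,F(\pm1)^2\sum_{j=1}^n\operatorname{Re}\frac{1\pm r_j}{1\mp r_j}\ge1 .\tag{4}$$

*If $n$ is even, then also*

$$V(F)\ge G_n\big(V(F)F(1)^2,\ V(F)F(-1)^2\big).\tag{5}$$

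*Proof:* By [13, Secs. 1.5 and 1.7], there are reflection coefficients $k_j=\tanh\eta_j$ such that the recursion

$$\Phi_0=1,\qquad\Phi_j=\Phi_{j-1}+k_jz\Phi_{j-1}^\#,\qquad\Phi_j^\#(z):=z^j\Phi_j(1/z)$$

ends at $\Phi_n=F$, and $V(F)=\prod(1-k_j^2)^{-1}=\prod\cosh^2\eta_j$. The recursion gives

$$|\Phi_j|^2-|\Phi_j^\#|^2=(1-k_j^2)\big(|\Phi_{j-1}|^2-|z|^2|\Phi^\#_{j-1}|^2\big).$$

Hence $|F|^2-|F^\#|^2\ge(1-|z|^2)/V(F)$ for $|z|<1$. Since $F^\#/F=\prod(z-r_j)/(1-r_jz)$, dividing by $1-z^2$ and letting real $z$ tend to $\pm1$ proves (4).

The recursion also gives $V(F)F(\pm1)^2=\exp\big(2\sum(\pm1)^j\eta_j\big)$. Let $\eta_e$ and $\eta_o$ be the sums of $\eta_j$ over even and odd $j$. Convexity of $\log\cosh$ yields $V(F)\ge[\cosh(2\eta_e/n)\cosh(2\eta_o/n)]^n$, which is (5). ∎

For such an $F$ and $0<\varrho\le1$, the inequality $|1-\varrho rz|^2\ge\varrho|1-rz|^2$ gives

$$|F(\varrho z)|^2\ge\varrho^n|F(z)|^2\qquad(|z|=1).\tag{6}$$

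### B. Two-step building blocks

All our designs have the form $F_\lambda=PE_\lambda$, where $E_\lambda$ is a two-step algorithm and $P$ is a fixed filter. The $\rho$-stable quadratics form a triangle [5, Lemma 2], so it suffices to check the rate at $E_m$ and $E_L$.

For a stable $E=1+e_1z+e_2z^2$, put $\zeta:=1-e_2$. The Yule–Walker equations give

$$V(E)=\frac{1+e_2}{\zeta E(1)E(-1)},\qquad\Big\langle\frac{|1\pm z|^2}{|E|^2}\Big\rangle=\frac2{\zeta E(\pm1)},\qquad\Big\langle\frac{|1-z^2|^2}{|E|^2}\Big\rangle=\frac2\zeta .\tag{7}$$

Let $P$ be real with no zeros in $|z|\le1$. As a smooth function of $\cos\omega$, $|P|^{-2}$ exceeds its linear interpolant at $\pm1$ by at most a constant multiple of $\sin^2\omega$. Thus (7) gives

$$V(PE_\lambda)\le\frac1{2\zeta}\Big(\frac1{P(1)^2E_\lambda(1)}+\frac1{P(-1)^2E_\lambda(-1)}+C_P\Big),\tag{8}$$

where $C_P\ge0$ depends only on $P$. The right side is convex in $\lambda$, because $\zeta$ and $E_\lambda(\pm1)$ are positive and affine. Its maximum is therefore at $m$ or $L$.

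For $\kappa u\ge1$ and $s\in[0,\delta]$, define

$$E_L=(1-s)(1+\rho z)^2+s,\qquad E_m=(1-\rho z)(1-rz),\qquad1-r=\frac{E_L(1)}{\kappa(1-\rho)} .\tag{9}$$

Then $E_L(1)=\kappa E_m(1)$. Since $\kappa(1-\rho)^2\le E_L(1)\le(1+\rho)^2$, we have $|r|\le\rho$. So (9) is a two-step algorithm with rate $\rho$.

### C. Proof of Theorem 1

In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on $N$ and on fixed auxiliary parameters.

*Step 1: the bound $J\ge\Lambda$.* Write $F_m=\prod_{j=1}^N(1-r_jz)$, and put $y_j=2/|1-r_j|\in[1,y_*]$, where $y_*=1+1/u$. Since $F_L(1)\le2^N$,

$$Y:=\prod y_j=2^N\kappa/F_L(1)\ge\kappa .$$

The $j$th summand in (4) at $z=1$ is at most $y_j-1$. Therefore

$$J\ge\frac{4^{-N}Y^2}{\sum(y_j-1)} .$$

We always have $\sum(y_j-1)\le Y-1$, and we claim that also $\sum(y_j-1)\le1/u+Yu$. This is clear if $Y\le y_*$. Otherwise, repeatedly replace a pair $y,y'$ by $\min(yy',y_*)$ and $yy'/\min(yy',y_*)$ until one entry equals $y_*$. These replacements preserve the product and do not decrease the sum. The remaining entries then contribute at most $Y/y_*-1\le Yu$, which proves the claim.

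Thus $J\ge4^{-N}\max\{Y,\,Y^2u/(1+Yu^2)\}$. The right side increases with $Y$, so $J\ge\Lambda$.

To prove (2) uniformly, it suffices to treat sequences with $\kappa\to\infty$ along which $\Delta$ converges in $[0,\infty]$.

*Step 2: $\Delta\to\infty$.* Only the upper bound remains. If $u<1/\kappa$, we use the design for the faster rate $u=1/\kappa$, which has the same $\Lambda$. So assume $\kappa u\ge1$, and note that $\Lambda\ge4^{-N}\kappa^2u/2$.

Fix $s_0\in(0,1/2)$. Take (9) with $s=\min(\delta,s_0)$, and take $P=(1+(1-s_0)z)^{N-2}$, which is $\rho$-stable for large $\kappa$. At $\lambda=m$,

$$E_m(1)\ge(1-s_0)\frac{4+o(1)}\kappa,\qquad\zeta=1-\rho+\rho(1-r)\ge(1-s_0)(2+o(1))\Big(u+\frac1{\kappa u}\Big).$$

The first term of (8) is therefore at most $(1+o(1))(1-s_0)^{-2}(1-s_0/2)^{4-2N}\Lambda$.

Eventually $1+r\ge s_0$. Indeed, if $s=s_0$, then $1-r\le E_L(1)/(1+\rho)=2-\frac32s_0+o(1)$. If $s<s_0$, then $\kappa u^2\ge1/2$ and $r\to1$. The other terms of (8) at $m$ are thus $O(1/\zeta)=O(\kappa u)=o(\Lambda)$.

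At $\lambda=L$, we have $E_L(1)\ge1$, $E_L(-1)\ge s$, and $\zeta\ge\max(s,u)$. So (8) is $O(1)$ if $s=s_0$. Otherwise it is $O(1/(u\delta))=O(\kappa^2u/\Delta)$. Both are $o(\Lambda)$. Letting $s_0\to0$ proves (2) in this case.

*Step 3: an extremal problem.* From now on, $\Delta\to\Delta_0<\infty$. Then $\kappa u^2\to1$ and $\Lambda\sim4^{-N}u^{-3}/2$. Put $\sigma=\sqrt{1+\Delta_0}$ and $n=N-2$. Let $\Gamma$ be the maximum of $\min\{P(1),\sigma P(-1)\}$ over $1$-stable polynomials $P$ of degree at most $n$. For $n=0$, $\Gamma=1$. For $n\ge1$, we claim that

$$\Gamma=2^n(1+\sigma^{-1/M})^{-M}.\tag{10}$$

Factor $P$ into $M$ real factors, all of degree at most two, one of them of degree at most one if $n$ is odd. The values of a factor at $\pm1$ are nonnegative. Their sum is at most $4$ for a quadratic factor and equals $2$ for a linear one. Superadditivity of the geometric mean gives

$$P(1)^{1/M}+P(-1)^{1/M}\le2^{n/M},$$

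which proves "$\le$" in (10). Equality holds for

$$P_\star=(1+2cz+z^2)^{\lfloor n/2\rfloor}(1+cz)^{n\bmod2},\qquad\frac{1+c}{1-c}=\sigma^{1/M}.$$

By (10), formula (2) is equivalent to $32u^3J_N^\star\to\Gamma^{-2}$.

*Step 4: the upper bound.* Take the heavy-ball method

$$E_\lambda=1-\big(1+\rho^2-(1-\rho)^2\lambda/m\big)z+\rho^2z^2 .$$

It has rate $\rho$, because the coefficient of $z$ lies in $[-2\rho,2\rho]$. Moreover,

$$\zeta\sim4u,\qquad E_m(1)\sim4u^2,\qquad E_L(-1)=(1-\rho)^2(1+\Delta)\sim4u^2\sigma^2,$$

while $E_m(-1)$ and $E_L(1)$ tend to $4$. By (8),

$$32u^3J\le\min\{P(1),\sigma P(-1)\}^{-2}+o(1).$$

Take $P(z)=P_\star((1-s_0)z)$, or $P=1$ if $n=0$, and let $s_0\to0$.

*Step 5: the lower bound.* Consider any algorithms with $u^3J$ bounded. Pass to a subsequence along which the reciprocal roots of $F_m$ and $F_L$ converge. By the Herglotz representation of $h$, there is a probability measure $\mu$ on $[-1,1]$ with

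$$\frac{1-\rho z}{1+\rho z}\,h(z)=1-\int\frac{2\rho z(1-c)}{1-2c\rho z+\rho^2z^2}\,d\mu(c).$$

Setting $z=1$ gives

$$\int2(1-c)\,d\mu\le\rho^{-1}(1+\rho)^2(1-u\sqrt\kappa)=(2\Delta_0+o(1))u^2.$$

Hence, uniformly for $-1/\rho<z<0$,

$$1\le\frac{1-\rho z}{1+\rho z}\,h(z)\le1+\frac{(2\Delta_0+o(1))u^2}{(1+\rho z)^2}.\tag{11}$$

In particular, $h\to(1+z)/(1-z)$ on $(-1,0)$. Thus $F_m\to(1-z)^2P$ and $F_L\to(1+z)^2P$ for a $1$-stable polynomial $P$ of degree at most $n$.

Each summand in (4) is at most $1/u$, so

$$J\ge\frac{u\kappa^2}{NF_L(1)^2},\qquad J\ge\frac{u}{NF_L(-1)^2}.$$

By (11), $F_L(-1)=O(u^2)F_m(-1)$. Boundedness of $u^3J$ therefore forces $P(\pm1)>0$.

It follows that exactly two reciprocal roots of $F_m$ tend to $1$, so the sum in (4) is at most $2/u+O(1)$. Since $F_m(1)\sim4P(1)/\kappa$,

$$32u^3J\ge P(1)^{-2}+o(1).\tag{12}$$

Similarly, $F_L=(1+r_1z)(1+r_2z)\tilde P$ with $r_1,r_2\to1$ and $\tilde P\to P$. Write $r_j=\rho(1-u\chi_j)$. Then $\operatorname{Re}\chi_j\ge0$, and the $\chi_j$ are real or conjugate. For fixed $y>0$, evaluate $F_L=h^2F_m$ at $z=-(1-uy)/\rho$. By (11),

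$$\prod_{j=1}^2\big|y+(1-uy)\chi_j\big|\le(y+2\Delta_0/y)^2+o(1).$$

Each factor is at least $y$, so the $\chi_j$ are bounded. Along a further subsequence, their limits satisfy

$$(\chi_1+\chi_2)y+\chi_1\chi_2\le4\Delta_0+4\Delta_0^2/y^2\qquad\text{for all }y>0 .$$

Letting $y\to\infty$ gives $\chi_1+\chi_2=0$ and $0\le\chi_1\chi_2\le4\Delta_0$.

Now $1-r_j\sim u(2+\chi_j)$. So $F_L(-1)\sim u^2(4+\chi_1\chi_2)P(-1)$, and the sum in (4) at $z=-1$ is asymptotic to $8/(u(4+\chi_1\chi_2))$. Therefore

$$32u^3J\ge\sigma^{-2}P(-1)^{-2}+o(1).$$

Together with (12), this gives $\liminf32u^3J\ge\Gamma^{-2}$. ∎

### D. Proof of Theorem 2: upper bound

We first record two properties of $G_n$. Write

$$G_n=\cosh^n\!\Big(\frac{\log AB}{2n}\Big)\cosh^n\!\Big(\frac{\log(A/B)}{2n}\Big).$$

The derivatives of $\log G_n$ with respect to $\log A$ and $\log B$ are at most $1$ in modulus. Its derivative with respect to $n$ is at most $2\log2$ in modulus, since $0\le y\tanh y-\log\cosh y\le\log2$. Thus *bounded factors in $A,B$ and bounded shifts in $n$ change $G_n$ by a bounded factor*. Also,

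$$1\le G_n(A,B)\le G_n(A,1)\,e^{\log^2B/(2n)},\tag{13}$$

and the same holds with $A$ and $B$ exchanged.

The filter is supplied by the following lemma, in which

$$W:=\frac1A+|1-z|^4\Big(\frac1B+|1+z|^2\Big).$$

**Lemma 3.** *For $A\ge B\ge1$ and $N\ge2$, there is a real polynomial $P$ of degree at most $N-2$, with $P(0)=1$ and no zeros in $|z|\le1$, such that $|P|^{-2}\lesssim G_N(A,B)\,W$ on the circle.*

*Proof:* Let $\nu\ge2$ be the largest even integer with $2\nu\le N+2$. Put

$$p=\frac{\log(e^6A)}{2\nu},\qquad q=\frac{\log(e^6B)}{2\nu},\qquad a=\frac{\cosh p+\cosh q}2 .$$

Then $a^{2\nu}\asymp G_N(A,B)$. Define $X=a\cos\omega+(\cosh p-\cosh q)/2$, so that

$$(\cosh p-X)(X+\cosh q)=a^2\sin^2\omega .$$

Let $T_\nu$ be the Chebyshev polynomial, and put $X_0=\cosh(1/\nu)$. Then

$$H(X):=\frac{T_\nu(X)-\cosh1}{X^2-X_0^2}$$

is a polynomial of degree $\nu-2$. We show that it is positive and bound it from below.

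If $|X|\le1$, then $1/H\lesssim X_0^2-X^2\le a^2\sin^2\omega$.

If $|X|\ge1$, then $H$ is twice a secant slope of $T_{\nu/2}$ on $[1,\infty)$, in the variable $2X^2-1$. By convexity, $H\ge\nu^2/2$. For $X=\cosh g$ with $0\le g\le p$, there are two cases.

- If $g\ge p-1/\nu$, then $\nu g\ge2$, and $1/H\lesssim a^2e^{-\nu p}\le a^2A^{-1/2}$.
- If $g<p-1/\nu$, then $a^2\sin^2\omega\ge2(\cosh p-\cosh g)\ge p^2-g^2\ge\nu^{-2}\ge1/(2H)$.

For $X\le-1$, the same argument applies with $q,B$ in place of $p,A$. There $\cos\omega<0$, so $|1-z|^2\ge2$. Consequently $S:=(a^2H)^2$ is a positive cosine polynomial of degree $2\nu-4\le N-2$, and $1/S\lesssim W$.

It remains to bound $\operatorname{gm}(S)$. Extend $X$ by writing $\cos\omega=(z+1/z)/2$, and let $\xi$ solve $\xi+1/\xi=2X$ with $|\xi|\ge1$. In the punctured unit disc, $X$ omits $[-1,1]$. So $z\xi$ is analytic and zero-free in the disc, with value $a$ at $0$. Its modulus is continuous up to the circle, and hence $\operatorname{gm}(\xi)=a$.

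We have $|T_\nu(X)-\cosh1|\le3|\xi|^\nu$, and Jensen's formula gives $\operatorname{gm}(X\pm X_0)\ge a/2$. Thus $\operatorname{gm}(S)\le144a^{2\nu}$. The Fejér–Riesz factorization $S=\operatorname{gm}(S)|P|^2$ provides $P$. ∎

We now prove the upper bound. If $\kappa<25$, the optimally tuned heavy-ball method has $J\lesssim1$, which suffices. If $\kappa\ge25$ and $u<1/\kappa$, we use the design for $u=1/\kappa$, since this changes $\varepsilon,A,B$ by bounded factors. So assume $\kappa\ge25$ and $\kappa u\ge1$.

Take (9) with $s=\delta$. Then

$$1-r=1-\rho+\frac{\delta}{\kappa(1-\rho)}\le1-\rho+\frac1{1+\rho}<1,$$

so $r>0$. For $E=(1-\tau)E_m+\tau E_L$ with $\tau\in[0,1]$, the endpoint values and the inequality $\varepsilon\ge1/(\kappa u)$ give

$$e_2\ge0,\qquad\zeta\gtrsim\frac1{\kappa u}+\tau\varepsilon,\qquad E(1)\asymp\frac1\kappa+\tau,\qquad E(-1)\gtrsim\frac1B+1-\tau .$$

In particular, $E(1)/\zeta\lesssim1/\varepsilon$. Treating $\tau\le1/2$ and $\tau\ge1/2$ separately in (7), we also get $V(E)\lesssim A/\varepsilon$.

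On the circle, $\operatorname{Re}(\bar zE)=E(1)-(1+e_2)(1-\cos\omega)$. Hence $|1-z|^4\le8(E(1)^2+|E|^2)$, and (7) gives

$$\Big\langle\frac{|1-z|^4}{|E|^2}\Big\rangle\lesssim1+\frac{E(1)}{\zeta E(-1)}\lesssim\frac B\varepsilon,\qquad\Big\langle\frac{|1-z|^4|1+z|^2}{|E|^2}\Big\rangle\lesssim1+\frac{E(1)}\zeta\lesssim\frac1\varepsilon .$$

Therefore $\langle W/|E_\lambda|^2\rangle\lesssim1/\varepsilon$ for all $\lambda\in[m,L]$.

With $P$ from Lemma 3, the algorithm $F_\lambda(z)=P(\rho z)E_\lambda(z)$ has rate $\rho$. By (6), it satisfies $J\lesssim\rho^{-N}G_N(A,B)/\varepsilon$. If $N\le2/u$, then $\rho^{-N}\lesssim1$, and we are done. Otherwise we use only $N'=\lfloor2/u\rfloor\ge\sqrt\kappa$ steps, for which $G_{N'}(A,B)\lesssim1$ by (13). ∎

### E. Proof of Theorem 2: lower bound

A general algorithm need not contain a fixed filter. We construct a cosine polynomial that plays the role of $|P|^2$, and apply the following lemma to it.

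**Lemma 4.** *Let $A,B,K\ge1$, and let $S$ be a positive cosine polynomial of degree at most $n$. Suppose that*

$$\langle1/S\rangle\le J,\qquad\max_{|\omega|\le KA^{-1/4}}S\ge A/J,\qquad\max_{|\omega-\pi|\le KB^{-1/4}}S\ge B/J .$$

*Then $J\operatorname{gm}(S)\ge c_KG_n(A,B)$, where $c_K>0$ depends only on $K$. The second condition may be omitted if $A=1$, and the third if $B=1$.*

*Proof:* We may take $n\ge2$ even. If $KA^{-1/4}>n^{-2}$, then $A<K^4n^8$. By (13), we may then replace $A$ by $1$ at a cost depending only on $K$. Do the same for $B$.

Factor $S=\operatorname{gm}(S)|\Phi|^2$, where $\Phi(0)=1$ and $\Phi$ has no zeros in $|z|\le1$. Put $F(z)=\Phi((1-1/n)z)$. By Parseval's identity,

$$V(F)\le V(\Phi)\le\bar V:=J\operatorname{gm}(S).$$

The reciprocal roots of $F$ have modulus at most $1-1/n$. Comparing factors gives $|F(e^{i\omega})|\le e|F(1)|$ for $|\omega|\le n^{-2}$. Also $|F|^2\ge|\Phi|^2/4$ by (6). Thus $F(1)^2\ge A/(30\bar V)$ if $A>1$.

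Put $\iota=V(F)/(30\bar V)\le1$. We obtain

$$\big|\log\big(V(F)F(1)^2\big)\big|\ge\log A-\log(1/\iota),$$

which is also trivially true if $A=1$. Hence

$$\cosh\frac{\log(V(F)F(1)^2)}n\ge\iota^{1/n}\cosh\frac{\log A}n .$$

The same holds at $-1$ with $B$. Now (5) gives $V(F)\ge\iota\,G_n(A,B)$, that is, $30\bar V\ge G_n(A,B)$. ∎

Fix an algorithm with rate $\rho$ and worst-case variance $J$, and take $h,\varphi,R$ from Lemma 1. The disc $|z-1|\le2u$ lies in $|z|<1/\rho$. Harnack's inequality therefore gives $|h|\ge\sqrt\kappa/3$ for $|z-1|\le u$. Since $J\ge V(F_m)=\langle|h|^4/|F_L|^2\rangle$,

$$\max_{|\omega|\le u}|F_L|^2\gtrsim\kappa^2u/J .\tag{14}$$

This interval is short enough for Lemma 4, because $u\le\kappa^{-1/2}$ and $A\le2\kappa^{3/2}$. Let $\varepsilon_0$ be a sufficiently small absolute constant.

**Case 1: $\varepsilon\ge\varepsilon_0$.** Here $B\asymp1$ and $A\asymp\max\{\kappa,\kappa^2u\}$. We apply Lemma 4 to $S=|F_L|^2$, for which $\operatorname{gm}(S)=1$.

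If $\kappa u\ge1$, then (14) gives $J\gtrsim G_N(\kappa^2u,1)$, as required. If $\kappa u<1$, we need $J\gtrsim G_N(\kappa,1)$. This follows from Lemma 4 when $JF_L(1)^2\ge\kappa$. Otherwise $V(F_m)F_m(1)^2<1/\kappa$, and it follows from (5) with the even $n\in\{N,N+1\}$.

**Case 2: $\varepsilon<\varepsilon_0$.** Now $A=\varepsilon\kappa^2u$. Put $b=B^{-1/2}\le\sqrt\varepsilon$ and $z_1=-(1-b)$.

*Step 1: closeness to the heavy-ball method.* The function $g=1-\varphi/(\rho z)$ has nonnegative real part in $|z|<1/\rho$, and

$$\rho g(1)=\rho-\rho^\star\le2(\kappa^{-1/2}-u)\le2u\delta .$$

Harnack's inequality gives $\rho g(0)\le2\delta$, and then $\rho g(z_1)\le4\delta/b$. Put $v=1-\rho+\rho g$. Then

$$\varphi=z(1-v),\qquad\operatorname{Re}v>0,\qquad v(0)\le2\varepsilon,\qquad v(z_1)\le6b .$$

We use Kolmogorov's observation that $|v|^{1/2}\le\sqrt2\operatorname{Re}v^{1/2}$. The Poisson formula at $0$ and at $z_1$ then gives

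$$\langle|v|^{1/2}\rangle\le2\sqrt\varepsilon,\qquad\Big\langle|v|^{1/2}\,\frac{1-z_1^2}{|z-z_1|^2}\Big\rangle\le\sqrt{12b}.\tag{15}$$

*Step 2: the polynomial $S$.* Define

$$D:=(1-z)^2F_L-(1+z)^2F_m=-4zRv(1-z\varphi),\qquad\vartheta:=\frac{D(z_1)}{z_1F_m(z_1)} .$$

We have $\varphi(z_1)\le0$ and $0<1-z_1\varphi(z_1)\le8b$, so $|\vartheta|\le192b^2$. The quotient

$$D_1:=\frac{D-\vartheta zF_m}{z-z_1}$$

is a real polynomial. On the circle, set

$$S:=\varepsilon\big(|F_m|^2+|F_L|^2\big)+\big(|D|^2+|D_1|^2\big)/\varepsilon .$$

This is a positive cosine polynomial of degree at most $N+2$. By (3), $|F_m|+|F_L|\asymp|R|$. Hence

$$S\gtrsim|R|\,(|D|+|D_1|).\tag{16}$$

*Step 3: the geometric mean.* We have $|D|\le8|R||v|$, $|\vartheta|\lesssim\varepsilon$, and $|z-z_1|\ge|1+z|/2$. Therefore

$$S\lesssim\varepsilon\,|R|^2\,\frac{(1+|v|/\varepsilon)^2}{|1+z|^2}.$$

Both $R$ and $1+z$ have geometric mean $1$. By Jensen's inequality and (15), $\operatorname{gm}(1+|v|/\varepsilon)\le\langle(1+|v|/\varepsilon)^{1/2}\rangle^2\le9$. Thus $\operatorname{gm}(S)\lesssim\varepsilon$.

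*Step 4: the mean of $1/S$.* Average $\hat J(\lambda)$ uniformly over $\theta$ in (3). Multiplying the Fourier series of the two Poisson kernels gives

$$J\ge\Big\langle\frac{1+|\varphi|^2}{|R|^2(1-|\varphi|^2)\,|1-\varphi^2|^2}\Big\rangle .$$

On the circle, $1-|\varphi|\le\min\{|v|,|1-z\varphi|\}$ and $|1-\varphi^2|\le|v|+|1-z\varphi|$. So the denominator is at most $8|R|^2|v||1-z\varphi|=2|R||D|$. By (16), $\langle1/S\rangle\lesssim J$.

*Step 5: the two resonances.* By (14), $\max_{|\omega|\le u}S\gtrsim A/J$. It remains to show that $\max_IS\gtrsim B/J$, where $I=[\pi-80b,\pi-40b]$. On the circle,

$$D-\vartheta zF_m=-(4+\vartheta)\,z\,\big(\tau F_L+(1-\tau)F_m\big),\qquad1-\tau=\frac{2+2\cos\omega+\vartheta}{4+\vartheta}.$$

On $I$ we have $2+2\cos\omega\ge600b^2$, so $b^2\lesssim1-\tau\le1/2$. Thus $\tau=\sin^2(\theta/2)$ with $\sin\theta\gtrsim b$.

Both numbers $|1-e^{\pm i\theta}\varphi|$ are at least $1-|\varphi|$, and their sum is at least $2\sin\theta$. Since $|z-z_1|\le81b$ on $I$, (3) gives $|D_1|\gtrsim|R|(1-|\varphi|)$. By (16),

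$$S\gtrsim|R|^2(1-|\varphi|)\qquad\text{on }I.\tag{17}$$

The Poisson kernel in (15) is $\gtrsim1/b$ on $I$. By Markov's inequality, $|v|\lesssim b$ on a set $I'\subset I$ of at least half the measure. Hence $|1+\varphi|\le K_1b$ on $I'$, for an absolute constant $K_1$.

Fix $\omega\in I'$ and write $\varphi=|\varphi|e^{i\psi}$. Then $|\psi-\pi|\le2K_1b$ and $1-|\varphi|\le K_1b$. The interval $\Theta=\{|\theta-\pi|\le3K_1b\}$ therefore contains every $\theta$ with $|\theta-\psi|\le1-|\varphi|$. For such $\theta$,

$$|e^{i\theta}-\varphi|\le2(1-|\varphi|),\qquad|e^{-i\theta}-\varphi|\le4K_1b .$$

By (3) and (17),

$$\frac1{|\Theta|}\int_\Theta|F_\lambda(e^{i\omega})|^{-2}\,d\theta\gtrsim\frac1{b^3|R|^2(1-|\varphi|)}\gtrsim\frac1{b^3S}.$$

Integrating over $\omega\in I'$ gives $J\gtrsim1/(b^2\max_IS)$, as required.

Lemma 4 now applies with $K=80$ and with a constant multiple of $J$ in place of $J$. It yields

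$$\varepsilon J\gtrsim J\operatorname{gm}(S)\gtrsim G_{N+2}(A,B)\asymp G_N(A,B).$$

This completes the proof of Theorem 2. ∎

## V. Concluding remarks

For iterate noise on quadratics, we have determined the rate–variance frontier with its sharp constant for fixed memory as $\kappa\to\infty$, and within absolute constants in general. In both senses, the frontier is attained by a two-step algorithm combined with a fixed filter.

The gains depend on the noise model of [12], in which the noise level does not scale with the stepsize. The filter $P$ multiplies the stepsize by $P(1)$, and we make no claim for gradient noise or for non-quadratic objectives. The exact frontier at finite $\kappa$ remains open, even for three steps, as does the sharp constant when $N$ grows with $\kappa$.

## References

[1] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. & Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

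[2] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[3] B. T. Polyak, "Comparison of the convergence rates for single-step and multi-step optimization algorithms in the presence of noise," *Engineering Cybernetics*, vol. 15, no. 1, pp. 6–10, 1977.

[4] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Robustness of accelerated first-order algorithms for strongly convex optimization problems," *IEEE Trans. Automat. Control*, vol. 66, no. 6, pp. 2480–2495, 2021.

[5] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Trans. Automat. Control*, vol. 70, no. 2, pp. 889–904, 2025. Numbering follows arXiv:2209.11920.

[6] B. Van Scoy and L. Lessard, "The speed–robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059.

[7] S. Samuelson and M. R. Jovanović, "Tradeoffs between convergence speed and noise amplification in first-order optimization: the role of averaging," in *Proc. American Control Conference*, 2024.

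[8] D. Pasechnyuk-Vilensky and M. Takáč, "Chebyshev-exact acceleration under gradient variation," arXiv:2612.31611, 2026.

[9] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *J. Mach. Learn. Res.*, vol. 17, no. 126, pp. 1–51, 2016.

[10] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593, 2023.

[11] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[12] S. Samuelson, H. Mohammadi, and M. R. Jovanović, "Performance of noisy three-step accelerated first-order optimization algorithms for strongly convex quadratic problems," in *Proc. 62nd IEEE Conference on Decision and Control*, 2023.

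[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.
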